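# Optimal improvements for reinforcement learning with few quantum queries to a deterministic environment

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum access to a task environment can shorten learning exponentially. We determine how large the improvement can be when the environment is deterministic and strictly episodic, and the agent queries it a fixed number $q$ of times. Suppose there are $N$ action sequences, of which at most $k$ are rewarded. We show that any such agent which finds a reward with constant probability can be replaced by a classical agent that uses

$$O\Big(\min\big\{(kN^{2q-1})^{1/(2q+1)},\ N^{q/(q+1)}\big\}\Big)$$

episodes. For every fixed $q$ and every $k$, we construct environments that meet this bound up to a factor $O(\log^4N)$. In these environments the quantum agent succeeds with probability $2^{-O(q)}$ using bit-flip queries, or with probability $1-\delta$ using queries over a non-abelian group of constant size. We count interaction only, and leave computation unrestricted.

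For a single secret rewarding sequence, the optimal exponent is thus $(2q-1)/(2q+1)$, strictly below the exponent $1-1/(2q)$ known for decision problems. It follows that there are interactive environments, in the sense of Dunjko, Liu, Wu and Taylor, where a constant number of quantum episodes replaces $N^{1-\epsilon}$ classical ones.

## 1 Introduction

In reinforcement learning (RL), an agent discovers rewarding behavior by interacting with a task environment. If the environment preserves superpositions, the agent can turn whole episodes into calls to a quantum oracle. This process, called oraculization, first gave quadratic improvements in learning efficiency [2].

Dunjko, Liu, Wu and Taylor [1] showed that the improvement can be exponential, even for environments that meet their criteria for genuine interaction. Their example encodes Simon's problem in episodes of length $\eta$. A quantum agent learns it with $O(\eta)$ queries, or $O(\eta^2)$ interaction steps. Their classical lower bound is $2^{\eta/4}/\mathrm{poly}(\eta)$, and $2^{\eta/2}/\mathrm{poly}(\eta)$ for the underlying deterministic environment. Exhaustive search takes $2^\eta$ episodes, so there is room to improve both sides.

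For decision problems, the corresponding question has a known answer. On inputs of length $N$, $q$ quantum queries can be replaced by $O(qN^{1-1/(2q)})$ classical ones [3, 7], and this exponent is attained [4, 5, 6]. That answer does not carry over to RL, because an environment tells the agent whether a guess was right. This is the *flag* of [1]. It makes little difference to Simon's problem, but we will see that it changes the largest possible separation.

We find this separation, up to logarithmic factors, for deterministic, strictly episodic environments and every fixed number of queries. Let $N$ be the number of action sequences, and let the quantum agent succeed with some constant probability, which may depend on $q$. The worst-case classical cost is then $N^{\alpha}$, with $\alpha$ as follows.

| Task | $q=1$ | $q=2$ | $q=3$ | General $q$ |
|---|---|---|---|---|
| Decision problem on $N$ bits [3–7] | $1/2$ | $3/4$ | $5/6$ | $1-1/(2q)$ |
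| RL, any number of rewarding sequences | $1/2$ | $2/3$ | $3/4$ | $q/(q+1)$ |
| RL, one rewarding sequence | $1/3$ | $3/5$ | $5/7$ | $(2q-1)/(2q+1)$ |

We prove both directions of the last two rows, together with the full interpolation between them. In the language of query complexity, these are the optimal separations for search problems whose solutions can be checked with one query.

Our classical agent uses the state estimator of Bravyi, Gosset, Grier and Schaeffer [7]. We run it with too few samples to estimate output probabilities, and show that it still produces a short list of guesses containing a rewarded one. Our environments use the chain of Gaussian vectors from Tal's Rorrelation problem [4], ended by a new layer that hides the rewards. Hardness must now hold against an agent that guesses exponentially often, so an additive bound on distinguishing advantage is not enough. We prove a multiplicative bound, using the martingale decomposition of Girish, Tal and Wu [12].

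Section 2 gives the background. Section 3 presents the classical agent, and Section 4 the matching environments. We close with a discussion in Section 5. The longer proofs are in the Appendix.

## 2 Technical background

### 2.1 Episodic environments

An environment is *strictly $\eta$-episodic* if it is reset after every $\eta$ steps. With action set $\mathcal A$, there are $N=|\mathcal A|^\eta$ action sequences. If the environment is deterministic, each sequence $a$ determines a record $x(a)$ of percepts and a reward $r(a)\in\{0,1\}$. We omit from $x(a)$ any percepts that the agent can compute from $a$ itself. We call $a$ *rewarding* if $r(a)=1$.

One classical episode reveals $x(a)$ and $r(a)$ for one sequence $a$. An agent that knows a rewarding sequence can behave optimally from then on. Agents know the family from which their environment is taken, and their computational power is unrestricted.

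### 2.2 Quantum access

We encode records as elements of a finite group $\Gamma$. A *query* is the unitary

$$\mathcal O:\ |a\rangle|g\rangle|u\rangle\ \mapsto\ |a\rangle\,|x(a)g\rangle\,|u\oplus r(a)\rangle ,\qquad g\in\Gamma,\ u\in\{0,1\}.$$

For $\Gamma=\mathbb Z_2^d$ this is the bit-flip oracle of [1], which oraculization provides in $O(\eta)$ interaction steps. We also allow non-abelian $\Gamma$, which gives a permutation oracle of the kind considered in [13]. Such a query again costs $O(\eta)$ steps, since two bit-flip queries implement it.

A *$q$-query agent* alternates $q$ queries with operations of its own, and then outputs an action sequence. Any classical episodes it uses count as queries.

### 2.3 Oracle separations and flagged guesses

Decision problems separate $O(1)$ quantum queries from $N^{1-\epsilon}$ classical ones [5, 6], even for exact quantum algorithms [8]. As RL tasks they are trivial, since the agent can try both answers. The obvious remedy is a secret made of $\Theta(\eta)$ independent answers, which multiplies the number of queries by $\Theta(\eta)$.

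Search problems allow a separation of $1$ from $\Omega(N)$ [9, 10], but there the oracle does not check the answer. Theorem 1 shows that no such separation survives the addition of a flag.

The closest constant-query result we know for a long hidden string is due to de Beaudrap, Cleve and Watrous [11]. It separates one exact query from $\Omega(N^{1/4})$ classical queries, for an in-place oracle on a domain of size $N$.

Throughout, we write

$$\Phi=\min\big\{(kN^{2q-1})^{1/(2q+1)},\ N^{q/(q+1)}\big\}.$$

The first term is the minimum exactly when $k\le N^{1/(q+1)}$.

## 3 Limits on quantum improvements

By deferring measurements, we may assume that a $q$-query agent prepares a pure state

$$\psi=V_q\mathcal OV_{q-1}\cdots V_1\mathcal OV_0|0\rangle$$

and outputs $a$ with probability $\|\Pi_a\psi\|^2$. Here the $V_t$ are known unitaries, and the $\Pi_a$ form a known projective measurement. A classical agent can estimate $\psi$ by subsampling each query.

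**Lemma 1** (from [7], proof of Theorem 6). *For every integer $K\ge1$, a classical agent can use $qK$ episodes to compute a random nonzero vector $v$ with the following properties. For $B=(1+N/K)^q$ and every fixed vector $\varphi$,*

$$\mathbb E\,v=\psi,\qquad \mathbb E\|v\|^2\le B,\qquad \mathbb E|\langle\varphi,v-\psi\rangle|^2\le \frac BN\|\varphi\|^2 .$$

We take $K$ of order $\Phi$. The vector $v$ is then almost entirely noise, but little of that noise lies in any one direction. The classical agent computes two independent estimates $v,v'$ and draws guesses in two ways.

1. It draws $a$ with probability proportional to $\|\Pi_av\|^2$.
2. It draws $a$ with probability proportional to $|\langle \Pi_av,v'\rangle|^2$.

It spends one episode testing each guess. The first rule finds a reward after about $B$ guesses. When there are few rewarding sequences, one of the two rules finds a reward after about $kB^2/N$ guesses. Balancing these costs against $K$ gives $\Phi$. Appendix A carries this out and proves our first theorem.

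**Theorem 1.** *Consider a family of deterministic, strictly episodic environments with $N$ action sequences, each with at most $k$ rewarding sequences. Suppose that a $q$-query agent, over any finite group $\Gamma$, outputs a rewarding sequence with probability at least $p>0$ in each of them. Then, for $0<\delta\le1/2$, a classical agent finds a rewarding sequence in each of them with probability at least $1-\delta$, using*

$$O\big((q+p^{-2})\,\Phi\,\log(1/\delta)\big)$$

*episodes. The implied constant is absolute.*

## 4 Interactive environments that reach the limit

### 4.1 From Gaussian chains to environments

Fix integers $q,D\ge1$. From now on, $c$ and $C$ denote positive constants that depend only on $q$ and $D$, and may change between occurrences. Actions are bits, $N=2^\eta$, and $\eta$ is sufficiently large.

**The percepts.** Let $\Gamma$ be the group of $D\times D$ signed permutation matrices. For $D=1$ this is $\mathbb Z_2$.

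For $v\in\mathbb R^D$, let $v^*$ list the absolute values of its entries in decreasing order. Let $\gamma(v)\in\Gamma$ satisfy $v=\gamma(v)v^*$, with ties broken by a fixed rule. If $v$ is standard Gaussian, then $\gamma(v)$ is uniform on $\Gamma$.

**The parameters.** Put $n=\lfloor N/(2q)\rfloor$. If $k>n^{1/(q+1)}$, replace $k$ by $\lfloor n^{1/(q+1)}\rfloor$, which changes $\Phi$ by at most a constant factor. Define

$$L=\big\lfloor (kn^{2q-1})^{1/(2q+1)}\big\rfloor,\qquad b=\Big\lfloor \frac n{kL}\Big\rfloor,\qquad \Lambda=k\sqrt b .$$

Then $L=\Theta(\Phi)$. The inequality $k^{q+1}\le n$ gives $k\le L$ and $kL\le n$. Hence $b\ge n/(2kL)$, and

$$\Lambda\le n,\qquad n^{q-1}\Lambda\ \ge\ \Big(\frac{kn^{2q-1}}{2L}\Big)^{1/2}\ge\ \frac{L^q}{\sqrt2}. \tag{1}$$

Two matrices are fixed for the whole family and known to all agents. One is an orthogonal $n\times n$ matrix $U$. The other is a real $nD\times kLb$ matrix $R$. We view $w\in\mathbb R^{nD}$ as a list of vectors $w(1),\dots,w(n)\in\mathbb R^D$, and abbreviate $(U\otimes I_D)w$ to $Uw$.

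**Hiding the rewards.** The environment has $k$ locks. Lock $j$ has a code $s_j\in[L]$, and the codes are independent and uniform.

Split $\mathbb R^{kLb}$ into blocks of $b$ coordinates, indexed by pairs $(j,y)\in[k]\times[L]$. Let $z$ be the unit vector whose entries in the blocks $(j,s_j)$ are independent and uniform in $\{\pm(kb)^{-1/2}\}$, and whose other entries are zero.

Put $w_q=Rz$. Draw standard Gaussian vectors $w_1,\dots,w_{q-1}\in\mathbb R^{nD}$, independent of each other and of $z$. For $i\in[n]$, define

$$x(1,i)=\gamma(w_1(i)),\qquad x(t,i)=\gamma(w_t(i))\,\gamma\big((Uw_{t-1})(i)\big)^{-1}\quad(2\le t\le q). \tag{2}$$

**Unwinding into a tree: the environment $M_1$.** Assign to each pair $(t,i)\in[q]\times[n]$ a distinct action sequence starting with $0$, called a *probe*. Assign to each pair $(j,y)\in[k]\times[L]$ a distinct sequence starting with $1$, called a *guess*.

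Probes have the records (2), and all other sequences have the identity as their record. The rewarding sequences are the $k$ guesses $(j,s_j)$.

As in [1], the state during an episode is the string of moves made so far. The last move leads to a starting state labelled $x(a)$, and all starting states have the same outgoing transitions. The resulting Markov decision process $M_1$ is deterministic and fully observable.

### 4.2 The optimal separation

**Efficiency of the quantum agent.** One query applies the matrix $x(t,i)$ to a $D$-dimensional register, controlled on $i$. To see this, encode $v\in\mathbb C^D$ isometrically as

$$|\Gamma|^{-1/2}\sum_{g\in\Gamma}|g\rangle\otimes g^{-1}v .$$

Multiplying the first register on the left by $x$ gives the encoding of $xv$.

For a standard Gaussian $v\in\mathbb R^D$, let $\tau=\mathbb Ev^*/\|\mathbb Ev^*\|$. The agent starts in $n^{-1/2}\sum_i|i\rangle\otimes\tau$. It queries the layers $t=1,\dots,q$ in turn, applying $U$ between consecutive queries. Call the resulting state $\psi$. The records (2) are designed to steer this state along the chain $w_1,w_2,\dots,w_q$.

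Put $\sigma=\sqrt{nD}+2\sqrt n$. We will choose $R$ with $\|R\|\le\sigma$, so that $W=R^{\mathsf T}/\sigma$ is a contraction. The agent applies the isometry

$$\psi\mapsto W\psi\oplus(I-W^{\mathsf T}W)^{1/2}\psi$$

and measures. If the outcome lies in block $(j,y)$ of the first summand, it outputs that guess. Otherwise it outputs an arbitrary sequence.

Since $z$ is a unit vector supported on the rewarding blocks, the agent succeeds with probability at least $Y^2$, where

$$Y=\langle z,W\psi\rangle=\langle Rz,\psi\rangle/\sigma .$$

The last expression is defined for every $R$. Appendix B proves the following estimate.

**Lemma 2.** *Fix any orthogonal $U$, and let $R$ have independent standard Gaussian entries. Then $\mathbb EY\ge Y_D$, where $Y_D$ depends only on $q$ and $D$. We have $Y_1=\frac13(2/\pi)^{q-1/2}$, and $Y_D\to1$ as $D\to\infty$.*

**Hardness for classical agents.** Appendix C shows that, up to nearly $L$ episodes, probing improves on blind guessing by at most a constant factor.

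**Lemma 3.** *There is an orthogonal $U$ such that a standard Gaussian $R$ has the following property with probability $1-o(1)$, uniformly in $k$. For every $1\le K\le cL/\eta^4$, every classical agent receives a reward during its first $K$ episodes in $M_1$ with probability at most $6K/L$. The agent may depend on $U$ and $R$.*

**Fixing the family.** Take $U$ from Lemma 3. Call $R$ *good* if it has the property in that lemma and $\|R\|\le\sigma$.

A standard Gaussian $n_1\times n_2$ matrix has norm above $\sqrt{n_1}+\sqrt{n_2}+t$ with probability at most $e^{-t^2/2}$ [15]. Since $kLb\le n$, the matrix $R$ is good with probability $1-o(1)$. Also $\mathbb EY^2\le nD/\sigma^2\le1$, so by Cauchy–Schwarz the other matrices contribute $o(1)$ to $\mathbb EY$. We can therefore fix a good $R$ with

$$\mathbb E[Y\mid R]\ge Y_D-o(1).$$

For this $R$ we always have $Y\le1$. There are now two choices of $D$.

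- Given $\delta$, choose $D$ with $Y_D\ge1-\delta/5$. Markov's inequality gives $Y\ge1-\delta/2$, and hence $Y^2\ge1-\delta$, with probability at least $1/2$.
- For $D=1$, we have $Y\ge Y_1/2$ with probability at least $Y_1/4$.

In either case, keep those environments in which the quantum agent succeeds with probability at least $1-\delta$ or $Y_1^2/4$, respectively. They have constant total probability. Conditioning on them therefore weakens Lemma 3 by only a constant factor. This proves our second theorem.

**Theorem 2.** *Fix $q\ge1$ and $\delta\in(0,1)$. There are a finite group $\Gamma$ and constants $c,C>0$ such that the following holds for all sufficiently large $\eta$ and all $1\le k\le N=2^\eta$. There is a distribution over deterministic, strictly $\eta$-episodic environments with binary actions and at most $k$ rewarding sequences, for which:*

1. *A single $q$-query agent over $\Gamma$ outputs a rewarding sequence with probability at least $1-\delta$ in every environment in the support.*
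2. *For $1\le K\le c\,\Phi/\eta^4$, every classical agent receives a reward in its first $K$ episodes with probability at most $CK/\Phi$.*

*The same holds for bit-flip queries, $\Gamma=\mathbb Z_2$, with $1-\delta$ replaced by $\frac1{36}(2/\pi)^{2q-1}$.*

In both versions, the classical lower bound is within a factor $O(\eta^4)$ of Theorem 1.

### 4.3 Adding stochastic cues: the environment $M_2$

The criteria of [1] for genuine interaction are as follows.

- a) The delay between rewards grows with the instance size.
- b) Actions affect later states and the eventual reward.
- c) The optimal action depends on the current state, so that replaying a fixed sequence is suboptimal.

Take $k=1$. Then $M_1$ meets a), since rewards are $\eta$ steps apart. It meets b) in the same way as the tree in [1]: moves are recorded in the state, and any departure from the rewarding path loses the reward.

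To meet c), let the environment toss a fair coin before each step and display the result as part of the state. The move it executes is the agent's action XOR this cue. Call the resulting process $M_2$. At every step of the rewarding path, the unique optimal action now depends on the cue. Any fixed action sequence is rewarded with probability $2^{-\eta}$, whereas the optimal policy is always rewarded.

In the quantum realization, the cue is a classical bit shared by all branches. The possibility of quantizing around randomness that the agent cannot influence is noted in [1]. Here the agent simply flips its action qubit when the cue is $1$, and it is then interacting with $M_1$. Conversely, a classical agent in $M_1$ can simulate $M_2$ by tossing the coins itself. Both parts of Theorem 2 therefore hold for $M_2$.

Now take $\Gamma=\mathbb Z_2$ and choose $q$ with $2/(2q+1)<\epsilon$. The quantum agent repeats its attempt a constant number of times, and tests each guess in one episode.

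**Corollary 3.** *For fixed $\epsilon,\delta\in(0,1)$ and all large $\eta$, there is a distribution over quantum-accessible environments with binary actions that satisfy a)–c). A quantum agent using bit-flip queries becomes optimal with probability at least $1-\delta$ after $O(\eta)$ interaction steps. Every classical agent has probability $o(1)$ of receiving any reward in $2^{(1-\epsilon)\eta}$ episodes.*

For comparison, one episode takes $\eta$ steps, and $2^\eta$ classical episodes suffice in these environments.

## 5 Discussion

Theorems 1 and 2 determine, up to a factor $O(\log^4N)$, how many classical episodes a fixed number of quantum queries can replace in a deterministic, strictly episodic environment. The reward signal lowers this number because it lets a classical agent profit from a very poor simulation. A guess that is right with probability about $1/\Phi$ is of no use without a flag, but with a flag it is enough.

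The worst-case separation also *grows* with the number of rewarding sequences, until $k$ reaches $N^{1/(q+1)}$. The quantum agent can spread its amplitude over all of them, so that no single one stands out in a classical estimate.

Several questions remain. Our matrices are random, as in [4, 6], and we do not claim that the agents or the environments are computationally efficient. For bit-flip queries, we reach the optimal exponent with success probability $2^{-O(q)}$, and have not shown that success probability $2/3$ is possible with exactly $q$ such queries. Finally, Theorem 1 uses the fact that every query sees the same function. It makes no claim about environments with private randomness, whose oracles can behave very differently [13].

## References

1. V. Dunjko, Y.-K. Liu, X. Wu, J. M. Taylor. Exponential improvements for quantum-accessible reinforcement learning. arXiv:1710.11160.
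2. V. Dunjko, J. M. Taylor, H. J. Briegel. Framework for learning agents in quantum environments, arXiv:1507.08482; Quantum-enhanced machine learning, arXiv:1610.08251.
3. S. Aaronson, A. Ambainis. Forrelation: a problem that optimally separates quantum from classical computing. STOC 2015.
4. A. Tal. Towards optimal separations between quantum and randomized query complexities. arXiv:1912.12561.
5. N. Bansal, M. Sinha. $k$-Forrelation optimally separates quantum and classical query complexity. STOC 2021.
6. A. Sherstov, A. Storozhenko, P. Wu. An optimal separation of randomized and quantum query complexity. STOC 2021.
7. S. Bravyi, D. Gosset, D. Grier, L. Schaeffer. Classical algorithms for Forrelation. arXiv:2102.06963.
8. Z. Ye. Separations between randomized and exact quantum query complexity for Boolean functions. arXiv:2611.21189.
9. S. Aaronson, L. Chen. Complexity-theoretic foundations of quantum supremacy experiments. CCC 2017.
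10. R. Anselm, M. Ding, D. Gilboa, S. Grewal. Optimal and verifiable quantum advantages in communication complexity. arXiv:2610.05585.
11. J. N. de Beaudrap, R. Cleve, J. Watrous. Sharp quantum versus classical query complexity separations. Algorithmica 34 (2002).
12. U. Girish, A. Tal, K. Wu. Fourier growth of parity decision trees. arXiv:2103.11604.
13. A. W. Harrow, D. J. Rosenbaum. Uselessness for an oracle model with internal randomness. arXiv:1111.1462.
14. E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. J. Theoret. Probab. 22 (2009).
15. K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, vol. 1 (2001).
16. S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press (1997).

## Appendix A. Classical learning from a noisy simulation

### A.1 The estimator

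We include the argument of [7], to show that it applies to our queries.

*Proof of Lemma 1.* Let $Q_a$ project onto the query address $a$. It commutes with $\mathcal O$, and one classical episode determines $\mathcal OQ_a$.

Put $v_0=V_0|0\rangle$. Given $v_{t-1}$, draw $a_1,\dots,a_K$ independently from $\pi(a)=\|Q_av_{t-1}\|^2/\|v_{t-1}\|^2$, and set

$$v_t=V_t\,\frac1K\sum_{i=1}^K\xi_i,\qquad \xi_i=\frac{\mathcal OQ_{a_i}v_{t-1}}{\pi(a_i)} .$$

This vector is nonzero, since terms with different addresses are orthogonal. Conditionally on the past,

$$\mathbb E\xi_i=\mathcal Ov_{t-1},\qquad \mathbb E\|\xi_i\|^2\le N\|v_{t-1}\|^2,$$

$$\mathbb E|\langle\varphi,\xi_i\rangle|^2\le\sum_a\|Q_a\varphi\|^2\|v_{t-1}\|^2=\|\varphi\|^2\|v_{t-1}\|^2 .$$

Thus $\mathbb E\|v_t\|^2\le(1+N/K)^t$.

Take $v=v_q$. The vectors $v_t-V_t\mathcal Ov_{t-1}$ are martingale differences, and $v-\psi$ is the sum of their images under fixed unitaries. Hence $\mathbb Ev=\psi$, and

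$$\mathbb E|\langle\varphi,v-\psi\rangle|^2\le\frac{\|\varphi\|^2}K\sum_{t=0}^{q-1}\Big(1+\frac NK\Big)^t\le\frac BN\|\varphi\|^2 .\qquad\square$$

### A.2 Proof of Theorem 1

If $\Phi>p^2N/4096$, exhaustive search meets the bound. Assume otherwise, and take $K=\lceil2\Phi\rceil$. Then $1+N/K\le N/\Phi$, so Lemma 1 holds with the larger value $B=(N/\Phi)^q$. There are two cases.

- If $k\ge N^{1/(q+1)}$, then $B=\Phi$.
- If $k<N^{1/(q+1)}$, then $kB^2/N=\Phi$ and $B^2\ge N$.

In both cases $B^2\le\Phi N$, and so $B/N\le p/64$.

Let $G$ be the set of rewarding sequences. Put $\Pi=\sum_{a\in G}\Pi_a$ and $p'=\|\Pi\psi\|^2\ge p$. The variable $\langle\Pi\psi,v\rangle$ has mean $p'$ and variance at most $p'B/N$. By the inequalities of Chebyshev and Markov, each of the events

$$|\langle\Pi\psi,v\rangle|\ge p'/2,\qquad \|v\|^2\le16B \tag{3}$$

fails with probability at most $1/16$.

When both hold, $\|\Pi v\|^2\ge p/4$, so rule 1 hits $G$ with probability at least $p/(64B)$. This is enough in the first case.

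For the second case, put $X_a=\langle\Pi_av,v'\rangle$. Applying Lemma 1 first to $v'$ and then to $v$ gives

$$\mathbb E\sum_a|X_a|^2\le\sum_a\mathbb E|\langle\Pi_a\psi,v\rangle|^2+\frac BN\,\mathbb E\|v\|^2\le1+\frac BN+\frac{B^2}N\le\frac{3B^2}N .$$

So $\sum_a|X_a|^2\le48B^2/N$, except with probability $1/16$. Now fix $v$ satisfying (3).

*Suppose $\|\Pi v\|^2\ge p^2N/(256B)$.* Then rule 1 hits $G$ with probability at least $p^2N/(4096B^2)\ge p^2/(4096\,\Phi)$.

*Suppose $\|\Pi v\|^2<p^2N/(256B)$.* Then $\sum_{a\in G}X_a=\langle\Pi v,v'\rangle$ has conditional mean of modulus at least $p/2$, and conditional variance at most $p^2/256$. Its modulus is therefore at least $p/4$, except with probability $1/16$. By Cauchy–Schwarz, $\sum_{a\in G}|X_a|^2\ge p^2/(16k)$. Rule 2 then hits $G$ with probability at least $p^2N/(768kB^2)=p^2/(768\,\Phi)$.

Altogether, with probability at least $3/4$, one of the rules hits $G$ with probability at least $p^2/(4096\,\Phi)$ per draw. The agent tests $\lceil8192\,\Phi/p^2\rceil$ draws from each rule, skipping rule 2 if all $X_a$ vanish. It finds a reward with probability at least $\frac34(1-e^{-2})>\frac12$. Repeating the whole procedure $\lceil\log_2(1/\delta)\rceil$ times completes the proof. $\square$

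## Appendix B. Quantum learning in $M_1$

We prove Lemma 2. Since $z$ is a unit vector and $R$ is Gaussian, the vectors $w_1,\dots,w_q$ are here independent and standard Gaussian.

### B.1 Bit-valued percepts

For $D=1$ we have $\gamma=\operatorname{sgn}$ and $\tau=1$, and we follow the calculation in [4, Claim 4.1]. Expanding the state gives

$$\langle w_q,\psi\rangle=\frac1{\sqrt n}\sum_{i_1,\dots,i_q}|w_q(i_q)|\prod_{t=1}^{q-1}U_{i_{t+1}i_t}\operatorname{sgn}(w_t(i_t))\operatorname{sgn}\big((Uw_t)(i_{t+1})\big).$$

The signs of two standard Gaussians with correlation $\rho$ have correlation $\frac2\pi\arcsin\rho$, and $\rho\arcsin\rho\ge\rho^2$. Therefore

$$\mathbb E\langle w_q,\psi\rangle\ge\frac{(2/\pi)^{q-1/2}}{\sqrt n}\sum_{i_1,\dots,i_q}\prod_{t=1}^{q-1}U_{i_{t+1}i_t}^2=(2/\pi)^{q-1/2}\sqrt n .$$

Dividing by $\sigma=3\sqrt n$ gives $Y_1$.

### B.2 Group-valued percepts

Let $D\ge2$. For a standard Gaussian $v\in\mathbb R^D$, put

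$$\epsilon_D^2=\mathbb E\big\|\tau-v^*/\sqrt D\big\|^2=2-2\|\mathbb Ev^*\|/\sqrt D .$$

We first show that $\epsilon_D\to0$. For $0<u<1$, the order statistic $v^*_{\lceil uD\rceil}$ converges almost surely to the upper $u$-quantile $f(u)$ of $|\mathcal N(0,1)|$. Two applications of Fatou's lemma give

$$\liminf_{D\to\infty}\frac{\|\mathbb Ev^*\|^2}D=\liminf_{D\to\infty}\int_0^1\big(\mathbb Ev^*_{\lceil uD\rceil}\big)^2du\ \ge\int_0^1f(u)^2\,du=1 ,$$

as required.

For $w\in\mathbb R^{nD}$, define the unit vector

$$\phi(w)=n^{-1/2}\sum_i|i\rangle\otimes\gamma(w(i))\tau .$$

If $w$ is standard Gaussian, then $\mathbb E\|\phi(w)-w/\sqrt{nD}\|\le\epsilon_D$. Applying this to both $w$ and $Uw$ gives $\mathbb E\|U\phi(w)-\phi(Uw)\|\le2\epsilon_D$.

By (2), the first query produces $\phi(w_1)$, and query $t\ge2$ maps $\phi(Uw_{t-1})$ exactly to $\phi(w_t)$. All the operations are unitary, so the errors add:

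$$\mathbb E\big\|\psi-w_q/\sqrt{nD}\big\|\le(2q-1)\epsilon_D .$$

Since $\psi$ is a unit vector, $\langle u,\psi\rangle\ge1-\|u-\psi\|$ for every real vector $u$. We may therefore take

$$Y_D=\frac{1-(2q-1)\epsilon_D}{1+2/\sqrt D},$$

which tends to $1$. $\square$

## Appendix C. Hardness of classical learning in $M_1$

We prove Lemma 3. We condition on one particular guess being correct, and compare the agent's observations with uniformly random records. The aim is to bound a high moment of the likelihood ratio.

Put $m=2\lceil\log_2(N|\Gamma|)\rceil=\Theta(\eta)$. For $g\in\Gamma$, define

$$e_g(v)=\mathbf 1[\gamma(v)=g]-1/|\Gamma| .$$

This function is bounded by $1$ in modulus and has Gaussian mean zero.

### C.1 Correlations along the chain

The first estimate extends the moment bounds of [4] to vector-valued coordinates.

**Lemma 4.** *There is an orthogonal $U$ with the following property. Let $T,T'\subseteq[n]$ have total size $\ell\ge1$, let $g_i,g'_i\in\Gamma$, and let $w\in\mathbb R^{nD}$ be standard Gaussian. Then*

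$$\Big|\mathbb E\prod_{i\in T}e_{g_i}(w(i))\prod_{i\in T'}e_{g'_i}\big((Uw)(i)\big)\Big|\le\Big(\frac{Cm\ell}n\Big)^{\max(|T|,|T'|)/2}.$$

*Proof.* If one of the sets is empty, the expectation is zero. Assume that both are nonempty.

For Haar-random $U$ and fixed unit vectors $u,u'$, we have $\Pr[|\langle u',Uu\rangle|>t]\le2e^{-nt^2/2}$. The norm of the submatrix $U_{T',T}$ is at most twice the maximum of this form over a pair of $\frac14$-nets, which together supply at most $9^\ell$ pairs of vectors. There are at most $(2n)^\ell$ choices of $(T,T')$.

Take $t^2=4\ell\ln(18n)/n$. The total failure probability is at most $\sum_{\ell\ge1}2(18n)^{-\ell}<1$. We may thus fix $U$ such that, for all $T,T'$,

$$\lambda:=\|U_{T',T}\|\le\min\big\{1,\ 4\sqrt{\ell\ln(18n)/n}\big\}.$$

Let $F$ and $F'$ be the two products in the statement. Each is a function of a standard Gaussian vector, and the cross-covariance of these vectors is $\Sigma=U_{T',T}\otimes I_D$. Every factor has mean zero. So the Hermite expansion of $F$ starts in degree at least $|T|$, and that of $F'$ in degree at least $|T'|$.

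Hermite components of different degrees are uncorrelated. Those of degree $d$ correspond isometrically to symmetric $d$-tensors, and their covariance is the bilinear form $\Sigma^{\otimes d}$ [16, Ch. 4]. Hence

$$|\mathbb EFF'|\le\sum_{d\ge\max(|T|,|T'|)}\lambda^d\|F_d\|_2\|F'_d\|_2\le\lambda^{\max(|T|,|T'|)},$$

by Cauchy–Schwarz and $|F|,|F'|\le1$. $\square$

### C.2 Correlations in the last layer

Once $R$ is fixed, the vector $Rz$ is not Gaussian. We control its correlations by taking a high moment over $R$. This needs one auxiliary fact.

**Lemma 5.** *Let $\xi_1,\dots,\xi_m\in\mathbb R^D$ be centered and jointly Gaussian, with $\operatorname{Cov}(\xi_i,\xi_j)=\rho_{ij}I_D$ and $\rho_{ii}=1$. Put $\lambda=m\max_{i\ne j}|\rho_{ij}|$. Then, for every $g\in\Gamma$,*

$$\Big|\mathbb E\prod_{i=1}^me_g(\xi_i)\Big|\le(Cm\lambda)^{m/2}.$$

*Proof.* The claim is trivial if $\lambda>1/2$. Otherwise, the matrix $(\rho_{ij})-(1-\lambda)I$ is diagonally dominant, and hence positive semidefinite. We can therefore write

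$$\xi_i=\sqrt{1-\lambda}\,\zeta_i+\omega_i .$$

Here the $\zeta_i$ are independent standard Gaussians, independent of $(\omega_1,\dots,\omega_m)$, and each $\omega_i$ has law $\mathcal N(0,\lambda I_D)$.

Let $F(\omega)=\mathbb E_\zeta\,e_g(\sqrt{1-\lambda}\,\zeta+\omega)$. Differentiating the Gaussian density shows that $F$ is Lipschitz with constant $(1-\lambda)^{-1/2}\le\sqrt2$. Also $\mathbb EF(\omega_i)=0$. Thus

$$|F(\omega)|\le\sqrt2\big(\|\omega\|+\sqrt{\lambda D}\big),\qquad\text{and so}\qquad \|F(\omega_i)\|_m\le C\sqrt{m\lambda}.$$

The expectation in the statement equals $\mathbb E\prod_iF(\omega_i)$, and Hölder's inequality finishes the proof. $\square$

**Lemma 6.** *With probability at least $1-2^{1-m}$, a standard Gaussian $R$ has the following property. For every guess $(j,y)$, every $T\subseteq[n]$ of size $\ell\ge1$, and all $g_i\in\Gamma$,*

$$\Big|\mathbb E_z\Big[\prod_{i\in T}e_{g_i}\big((Rz)(i)\big)\ \Big|\ s_j=y\Big]\Big|\le\Big(\frac{Cm^3\ell}\Lambda\Big)^{\ell/2}.$$

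*Proof.* Fix these data, and call the conditional expectation $\Theta(R)$. Write $\Theta^m$ as an expectation over independent copies $z^1,\dots,z^m$ of $z$, each conditioned on $s_j=y$.

The $n$ blocks of rows of $R$ are independent. Within each block, Lemma 5 applies, with correlations $\langle z^u,z^{u'}\rangle$. Put $d=m\ell/2$. Bounding the $d$th power of the maximum over pairs by the corresponding sum gives

$$\mathbb E_R\,\Theta^m\le(Cm^2)^d\,m^2\;\mathbb E|\langle z^1,z^2\rangle|^d .$$

Let $J$ be the number of locks on which the first two copies have the same code. Then $J-1$ is binomial with parameters $k-1$ and $1/L$. Since $k\le L$, we have $\mathbb Ee^J\le e^e$. The inequality $J^u\le u^ue^J$, valid for $u>0$, now gives $\mathbb EJ^{d/2}\le e^ed^{d/2}$.

Given the codes, $\langle z^1,z^2\rangle$ is a sum of $Jb$ independent signs, divided by $kb$. By Khintchine's inequality,

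$$\mathbb E|\langle z^1,z^2\rangle|^d\le\Big(\frac d{k^2b}\Big)^{d/2}\mathbb EJ^{d/2}\le e^e\Big(\frac d\Lambda\Big)^d .$$

As $d\ge m/2$, the factor $m^2e^e$ can be absorbed into $C^d$. So for a constant $C_0$,

$$\mathbb E_R\,\Theta^m\le(C_0m^3\ell/\Lambda)^{m\ell/2}.$$

The integer $m$ is even. By Markov's inequality, $|\Theta|$ exceeds $(16C_0m^3\ell/\Lambda)^{\ell/2}$ with probability at most $4^{-m\ell}$.

For a given $\ell$, there are at most $kL(n|\Gamma|)^\ell\le2^{m\ell}$ choices of the data. The total failure probability is at most $\sum_{\ell\ge1}2^{-m\ell}\le2^{1-m}$. $\square$

### C.3 Combining the layers

Fix $U$ and $R$ as in Lemmas 4 and 6, and fix a guess $(j,y)$. Let $I=[q]\times[n]$ be the set of probes. Let $\mu$ be the law of the records $(x(a))_{a\in I}$, conditioned on $s_j=y$.

For $T\subseteq I$ and $g\in\Gamma^T$, define

$$h_T(g)=\mathbb E_\mu\prod_{a\in T}\big(|\Gamma|\,\mathbf 1[x(a)=g_a]-1\big).$$

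Then $h_\emptyset=1$. For nonempty $T$, averaging $h_T$ over any one coordinate gives zero.

**Lemma 7.** *If $|T|=\ell\ge1$, then $|h_T|\le(Cm^3\ell/L)^{\ell/2}$.*

*Proof.* Let $\ell_t$ be the number of probes of $T$ in layer $t$. The factors from the first layer have the form $|\Gamma|\,e_g(w_1(i))$. For the other layers, use the pointwise identity

$$\mathbf 1[\gamma(w)\gamma(u)^{-1}=g]-\frac1{|\Gamma|}=\sum_{g'\in\Gamma}e_{gg'}(w)\,e_{g'}(u).$$

This writes $h_T$ as $|\Gamma|^\ell$ times a sum of at most $|\Gamma|^\ell$ terms. The variables $w_1,\dots,w_{q-1},z$ are independent. Each term therefore factors into $q-1$ expectations of the kind in Lemma 4, and one of the kind in Lemma 6. Empty products equal $1$, and every factor is at most $1$ in modulus.

With a sufficiently large common constant $C$, set

$$\alpha=\min\{1,(Cm^3\ell/n)^{1/2}\},\qquad\beta=\min\{1,(Cm^3\ell/\Lambda)^{1/2}\}.$$

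Then $\alpha\le\beta\le1$, and each term has modulus at most

$$\beta^{\ell_q}\prod_{t=1}^{q-1}\alpha^{\max(\ell_t,\ell_{t+1})}. \tag{4}$$

Write $\beta=\alpha^\theta$ with $\theta\in[0,1]$, and put $\kappa=(1-\theta)/q$. For $1\le t<q$,

$$\max(\ell_t,\ell_{t+1})\ge(1-t\kappa)\ell_t+t\kappa\,\ell_{t+1}.$$

Summing these inequalities and adding $\theta\ell_q$ gives every $\ell_t$ the same coefficient, namely $1-\kappa=(q-1+\theta)/q$. Hence (4) is at most

$$(\alpha^{q-1}\beta)^{\ell/q}\le\Big(\frac{Cm^3\ell}{(n^{q-1}\Lambda)^{1/q}}\Big)^{\ell/2}.$$

Apply (1), and absorb the factor $|\Gamma|^{2\ell}$ into the constant. $\square$

### C.4 Adaptive agents

Let $\nu$ be the uniform distribution on $\Gamma^I$, and let $\|\cdot\|_m$ denote the $L^m(\nu)$ norm. Consider a deterministic procedure that adaptively reads $K$ distinct probes. Let $S_t$ be the set of the first $t$ of them.

The next lemma is a version of the Fourier growth bound of [6] for general alphabets. The martingales in its proof are those of [12], which we estimate in $L^m$.

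**Lemma 8.** *If $|h_T|\le H$ whenever $|T|=\ell$, then*

$$\Big\|\sum_{T\subseteq S_K,\ |T|=\ell}h_T(x_T)\Big\|_m\le H\,(2m)^{\ell/2}\binom K\ell^{1/2}.$$

*Proof.* We use Rio's inequality [14]: if $m\ge2$, $X,X'\in L^m$ and $\mathbb E[X'\mid X]=0$, then

$$\|X+X'\|_m^2\le\|X\|_m^2+(m-1)\|X'\|_m^2 .$$

For $0\le d\le\ell$, a set $F\subseteq I$ of size $\ell-d$, and $g\in\Gamma^F$, define

$$Z_{F,g}(t)=\sum_{T\subseteq S_t\setminus F,\ |T|=d}h_{F\cup T}(g,x_T),\qquad A_d(t)=\max_{|F|=\ell-d,\ g}\|Z_{F,g}(t)\|_m^2 .$$

Then $A_0(t)\le H^2$, and $A_d(0)=0$ for $d\ge1$.

Let $d\ge1$, and let $a$ be the probe read at time $t$. If $a\in F$, then $Z_{F,g}$ does not change. Otherwise its increment is

$$Z_{F\cup\{a\},(g,x(a))}(t-1).$$

Given the earlier answers, $a$ is fixed and $x(a)$ is uniform, so this increment has conditional mean zero. Its modulus is at most the maximum of $|Z_{F\cup\{a'\},(g,g')}(t-1)|$ over the at most $N|\Gamma|$ fixed pairs $(a',g')$ with $a'\notin F$. Its squared $L^m$ norm is therefore at most

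$$(N|\Gamma|)^{2/m}A_{d-1}(t-1)\le2A_{d-1}(t-1).$$

Rio's inequality gives $A_d(t)\le A_d(t-1)+2mA_{d-1}(t-1)$. By induction, $A_d(t)\le H^2(2m)^d\binom td$. Take $d=\ell$ and $t=K$. $\square$

### C.5 Proof of Lemma 3

By averaging over its coins, we may assume that the classical agent is deterministic. Run it for $K$ episodes with the true records but with every reward replaced by zero. It reads at most $K$ probes, and we add unused reads so that it reads exactly $K$ distinct ones. It also makes a list $\mathcal L$ of at most $K$ guesses, determined by the records it has read.

This run agrees with the real one until the first reward. So the real agent is rewarded exactly when $\mathcal L$ contains some pair $(j,s_j)$.

Fix $(j,y)$. The likelihood ratio of the agent's observations, under $\mu$ relative to $\nu$, is

$$Z=\sum_{T\subseteq S_K}h_T(x_T).$$

This follows by writing each factor $|\Gamma|\,\mathbf 1[x(a)=g_a]$ as $1+(|\Gamma|\,\mathbf 1[x(a)=g_a]-1)$ and expanding the product over $a\in S_K$.

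Lemmas 7 and 8, together with $\binom K\ell\le(eK/\ell)^\ell$, give

$$\|Z\|_m\le1+\sum_{\ell\ge1}\Big(\frac{Cm^4K}L\Big)^{\ell/2}\le2,$$

provided $K\le cL/\eta^4$ for a sufficiently small constant $c$.

Put $\pi_{j,y}=\Pr_\nu[(j,y)\in\mathcal L]$. By Hölder's inequality,

$$\Pr\big[(j,y)\in\mathcal L\ \big|\ s_j=y\big]\le2\,\pi_{j,y}^{1-1/m}\le2\sqrt2\,\Big(\pi_{j,y}+\frac1N\Big).$$

The last step uses $N^{1/m}\le\sqrt2$, separately for $\pi_{j,y}\ge1/N$ and for $\pi_{j,y}<1/N$.

The distribution $\nu$ does not depend on $(j,y)$, so $\sum_{j,y}\pi_{j,y}\le K$. There are $kL\le N$ guesses, and each is correct with probability $1/L$. The probability of any reward is therefore at most

$$\frac1L\sum_{j,y}2\sqrt2\,\Big(\pi_{j,y}+\frac1N\Big)\le\frac{2\sqrt2\,(K+1)}L\le\frac{6K}L .\qquad\square$$
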